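\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\LL}{\mathcal L}
\newcommand{\mm}{\mathsf m}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Inverse spectral problem of stochastic Hamiltonian systems with Markov chain and analytic non-resonant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}\quad We show that the Markov chain driving a linear regime-switching stochastic Hamiltonian system can be recovered from one spectral measure, taken for one horizon and one initial regime. The dimension is arbitrary. We consider monotone systems with real analytic coefficients, $H_{11}=I_n$ and $H_{14}=0$, in which every regime can be reached in one jump at time zero. The weight of the spectral parameter must satisfy non-resonance and general position conditions, which hold for almost every time-independent weight. Within this class, the spectral measure determines the number of regimes and the generator at time zero, hence the whole generator of a homogeneous chain. Suppose in addition that only the $(2,2)$ blocks switch, and that the horizon, the other blocks and the weight in the initial regime are known. Then the same measure determines all transition rates and all switching coefficients as functions of time.

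\vspace{2mm}\noindent\textbf{Keywords.}\ Stochastic Hamiltonian system, Markov chain, inverse spectral problem, Riccati equation, normal form.

\vspace{2mm}\noindent\textbf{MSC2020.}\ 60H10, 60J27, 34A55, 34B20

\section{Introduction}

A stochastic Hamiltonian system couples a forward stochastic differential equation with a backward one. Such systems go back to the optimality conditions of Bismut \cite{B1973}. After the work of Pardoux and Peng \cite{PP1990} on backward equations, their well-posedness under a monotonicity condition was established by Hu and Peng \cite{HP1995} and by Peng and Wu \cite{PW1999}.

Their spectral theory began with Peng \cite{P2000}. He perturbed a monotone Hamiltonian by a parameter $\rho$ and located eigenvalues through the blow-up of Riccati equations. He obtained the first eigenvalue in any dimension and, under a structural condition, all eigenvalues in dimension one. Wang and Wu \cite{WW2017} added Poisson jumps. Jing and Wang \cite{JW2021,JW2023} treated time-dependent coefficients and proved that the eigenvalues grow quadratically.

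Motivated by regime-switching models such as \cite{ZY2003}, Chen, Hu and Wu \cite{CHW2024} brought a Markov chain into the problem. This raises a basic question: what does the spectrum know about the chain? In \cite{CHW2024} the chain supplies the jump noise, but the coefficients do not depend on its state, and its generator does not occur in the Riccati equations from which the eigenvalues are computed. We shall see that once the coefficients switch with the chain, the spectral data can determine the chain completely.

For a deterministic Sturm--Liouville operator, the right data are the eigenvalues together with their norming constants, that is, the spectral measure. By the Borg--Marchenko theorem they determine one unknown coefficient; see \cite{M1986,S1999}, and \cite{Bo2014} for matrix coefficients. Here even a scalar system with $m$ regimes has $m(m-1)$ unknown transition rates, besides the coefficients of each regime, and $m$ is itself unknown. For comparison, the law of an exit time of an $m$-state chain gives only $2m-1$ equations for its rates \cite{R2023}. We know of no earlier inverse spectral result for stochastic Hamiltonian systems.

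We prove two uniqueness theorems, in any dimension and without the structural condition of \cite{P2000,CHW2024}. Both compare two systems which satisfy Assumptions (H1) and (H2) below. Thus the systems are monotone and analytic in time, $H_{11}=I_n$, $H_{14}=0$, the rates out of the initial regime are positive at time zero, and the weight $\bar H_{22}$ of the spectral parameter is non-resonant and in general position.
\begin{itemize}
\item The spectral measure determines the number of regimes and, up to relabelling, the generator $Q(0)$ (Theorem \ref{thmA}). All the remaining coefficients may switch and be unknown. In particular, a homogeneous chain is determined.
\item Suppose that only $H_{22}$ and $\bar H_{22}$ switch, and that the horizon, the other blocks and $\bar H_{22}$ in the initial regime are known. Then the spectral measure determines $Q(t)$, $H_{22}(t,i)$ and $\bar H_{22}(t,i)$ for all $t$ and $i$ (Theorem \ref{thmB}). In dimension one, a single scalar measure thus determines $m^2+m-1$ analytic functions.
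\end{itemize}

The information comes from the nonlinearity of the coupled Riccati equations. At high energy each regime oscillates with its own frequencies, and the switching mixes their harmonics. The amplitudes of the mixed harmonics of regimes $j$ and $k$ turn out to be rational functions of the harmonic number. The rate $q_{jk}$ is read off from a pole of such a function at a negative value of that number.

Several of our tools come from elsewhere. The operator formulation in Section 2 follows the functional analytic view of \cite{P2000,JW2023}. Section 3 uses Poincar\'e's method of normal forms \cite{A1988}. Rationally independent lengths were used by Gutkin and Smilansky \cite{GS2001} to recover a metric graph. The recovery of analytic coefficients from their Taylor series at the boundary follows Kohn and Vogelius \cite{KV1984}. That nonlinear interaction of waves can help in an inverse problem was shown by Kurylev, Lassas and Uhlmann \cite{KLU2018}.

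Section 2 defines the spectral measure and formulates the problem. Section 3 derives the high-energy expansion from the Riccati equations. Section 4 recovers the regimes and the generator at time zero, and Section 5 recovers the time dependence.

\section{Preliminary and Problem Formulation}

Fix $T>0$. Let $B$ be a one-dimensional Brownian motion, and let $\alpha$ be an independent Markov chain on $\{1,\dots,m\}$ with $\alpha_0=1$ and generator $Q(t)=(q_{ij}(t))$. Let $\mathbb F$ be their augmented natural filtration. If $V^j_t$ is the number of jumps into $j$ up to time $t$, put
\[
r^j_t=q_{\alpha_{t-}j}(t)\mathbf 1_{\{\alpha_{t-}\ne j\}},\qquad \tilde V^j_t=V^j_t-\int_0^tr^j_s\,\dd s .
\]
The martingales $B,\tilde V^1,\dots,\tilde V^m$ have the predictable representation property in $\mathbb F$. We write $\mathcal E$ for the Hilbert space of predictable processes $\eta=(y,z,\theta^1,\dots,\theta^m)$, with components in $\mathbb R^n$, such that
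\[
\|\eta\|^2_{\mathcal E}=\mathbb E\int_0^T\Big(|y_t|^2+|z_t|^2+\sum_jr^j_t|\theta^j_t|^2\Big)\dd t<\infty .
\]

\subsection{Preliminary}

Consider the stochastic Hamiltonian system
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dd x_t&=\Big[H_{21}x_t+(H_{22}-\rho\bar H_{22})y_t+H_{23}z_t+\sum_jr^j_tH_{24}\theta^j_t\Big]\dd t\\
&\quad+[H_{31}x_t+H_{32}y_t+H_{33}z_t]\dd B_t+\sum_j[H_{42}y_{t-}+H_{44}\theta^j_t]\dd\tilde V^j_t,\\
\dd y_t&=-[x_t+H_{12}y_t+H_{13}z_t]\dd t+z_t\dd B_t+\sum_j\theta^j_t\dd\tilde V^j_t,\\
x_0&=\bar x\in\mathbb R^n,\qquad y_T=0,
\end{aligned}\right.
\end{equation}
where the real $n\times n$ blocks $H_{kl}=H_{lk}^{\top}$ and $\bar H_{22}$ are evaluated at $(t,\alpha_{t-})$. A number $\rho$ is an eigenvalue if \eqref{sys} has a nontrivial square-integrable solution with $\bar x=0$.

This is the $n$-dimensional, regime-dependent form of the system in \cite[Section 5]{CHW2024}, with $H_{11}=I_n$ and $H_{14}=0$. We use one jump martingale for each target state, and the weights $r^j$ make the system symmetric. An analytic $H_{11}(t)>0$ which does not depend on the regime is reduced to $I_n$ by multiplying $x$ by $H_{11}^{1/2}$ and $(y,z,\theta)$ by $H_{11}^{-1/2}$.

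\medskip
\noindent\textbf{Assumption (H1)}

\noindent (i) The functions $H_{kl}(\cdot,i)$, $\bar H_{22}(\cdot,i)$ and $q_{ij}(\cdot)$ are real analytic in a neighbourhood of $[0,T]$, and $q_{1j}(0)>0$ for all $j\neq1$.

\noindent (ii) The matrices $w_i(t):=-\bar H_{22}(t,i)$ are symmetric and positive definite on $[0,T]$.

\noindent (iii) There is $\beta>0$ such that, at every $(t,i)$ and for all $y,z,\theta^j\in\mathbb R^n$,
\begin{multline*}
\langle H_{22}y,y\rangle+2\langle H_{23}z,y\rangle+\langle H_{33}z,z\rangle+\sum_{j\ne i}q_{ij}\big(2\langle H_{24}\theta^j,y\rangle+\langle H_{44}\theta^j,\theta^j\rangle\big)\\
\le-\beta\Big(|y|^2+|z|^2+\sum_{j\ne i}q_{ij}|\theta^j|^2\Big).
\end{multline*}

Condition (iii) is the monotonicity condition. It makes the bounded self-adjoint operator
\[
\mathbf H\eta=\Big(H_{22}y+H_{23}z+\sum_jr^jH_{24}\theta^j,\ H_{32}y+H_{33}z,\ (H_{42}y+H_{44}\theta^j)_j\Big)
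\]
on $\mathcal E$ satisfy $\mathbf H\le-\beta$. Let $\mathcal H$ be $L^2_{\mathbb F}(0,T;\mathbb R^n)$ with the scalar product $(\psi,\psi')=\mathbb E\int_0^T\langle w_{\alpha_t}(t)\psi_t,\psi'_t\rangle\dd t$. The next lemma is a linear case of the well-posedness theory of \cite{HP1995,PW1999}.

\begin{lemma}\label{wp}
Let (H1) hold. Replace the term $-\rho\bar H_{22}y_t$ in \eqref{sys} by $w_{\alpha_t}(t)\psi_t$, where $\psi\in\mathcal H$. The resulting system has a unique solution $(x,\eta)$, which is a bounded linear function of $(\bar x,\psi)$. For two such solutions,
\begin{equation}\label{green}
\langle\bar x,y_0'\rangle+(\psi,y')=\mathbb E\int_0^T\langle x_t,x'_t\rangle\dd t-\langle\mathbf H\eta,\eta'\rangle_{\mathcal E}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal S:\mathcal E\to L^2_{\mathbb F}(0,T;\mathbb R^n)$ send $(b,\sigma,\gamma)$ to the solution of
\[
\dd x=(H_{21}x+b)\dd t+(H_{31}x+\sigma)\dd B+\sum_j\gamma^j\dd\tilde V^j,\qquad x_0=0.
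\]
By It\^o's formula, the backward equation says that $\eta=\mathcal S^*x$. The forward equation says that $x=x^\circ+\mathcal S\mathbf H\eta$, where $x^\circ$ is a bounded linear function of $(\bar x,\psi)$. The system is therefore equivalent to
\[
(\mathcal S^*\mathcal S-\mathbf H^{-1})(-\mathbf H)\eta=\mathcal S^*x^\circ,
\]
and both factors on the left are uniformly positive. It\^o's formula for $\langle x_t,y'_t\rangle$ gives \eqref{green}.
\end{proof}

Write the $y$-component of this solution as $y=G\psi+\Gamma\bar x$. The right-hand side of \eqref{green} is a scalar product of the two solutions. Hence $G$ is self-adjoint and nonnegative on $\mathcal H$, and $y_0=M_0\bar x+\Gamma^*\psi$ for a symmetric matrix $M_0$. If $G\psi=0$, then \eqref{green} with $\bar x=0$ gives $(x,\eta)=0$, so $\psi=0$. Thus $G^{-1}$ is a uniformly positive self-adjoint operator. Taking $\psi=\rho y$, we see that its eigenvalues and eigenfunctions are those of \eqref{sys}.

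\subsection{Problem Formulation}

\begin{definition}
Let $\mathsf E$ be the spectral resolution of $G^{-1}$. The spectral measure of \eqref{sys} is the $n\times n$ matrix measure $\Sigma(\dd\varrho)=\varrho^2\,\Gamma^*\mathsf E(\dd\varrho)\Gamma$. Its Weyl function is
\begin{equation}\label{weyl}
M(\rho)=M_0+\rho\Gamma^*(I-\rho G)^{-1}\Gamma=M_0+\int\Big(\frac1{\varrho-\rho}-\frac1\varrho\Big)\Sigma(\dd\varrho).
\end{equation}
\end{definition}

The function $M$ is holomorphic on $\mathbb C\setminus[0,\infty)$ and near $0$. For $\rho\le0$ the system \eqref{sys} has a unique solution, and $y_0=M(\rho)\bar x$.

An eigenfunction with eigenvalue $\varrho$ satisfies $y_0=\varrho\Gamma^*y$. Hence $\Sigma(\{\varrho\})=\sum y_0y_0^{\top}$, where the sum runs over an orthonormal basis of the eigenspace. So the atoms of $\Sigma$ are the classical data of eigenvalues and norming constants. We do not assume that $\Sigma$ is purely atomic. Our problem is to recover the chain and the coefficients from $\Sigma$.

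Write
\[
w_i(t)=\sum_{\mu\in\M_i}c_\mu(t)^2\,\Pi_\mu(t),\qquad \Pi_\mu=e_\mu e_\mu^{\top},\qquad \ell_\mu=\int_0^Tc_\mu(t)\dd t .
\]
Here $\M_1,\dots,\M_m$ are disjoint index sets with $n$ elements each, the numbers $c_\mu(t)>0$ are ordered increasingly within each $\M_i$, and $(e_\mu(t))_{\mu\in\M_i}$ is an orthonormal basis. We call the elements of $\M=\bigcup_i\M_i$ \emph{modes}, and $\ell_\mu$ the \emph{length} of the mode $\mu$. Let $\mathbf 1_\mu$ be the $\mu$-th unit vector of $\mathbb N_0^{\M}$.

\medskip
\noindent\textbf{Assumption (H2)}

\noindent (i) Let $t\in[0,T]$, $\nu\in\mathbb N_0^{\M}$, and let $\mu,\mu'$ be modes of the same regime, possibly equal. Then $\langle\nu,c(t)\rangle=c_\mu(t)+c_{\mu'}(t)$ only if $\nu=\mathbf 1_\mu+\mathbf 1_{\mu'}$.

\noindent (ii) The lengths $\ell_\mu$, $\mu\in\M$, are linearly independent over $\mathbb Q$.

\noindent (iii) $\langle e_\mu(0),e_\lambda(0)\rangle\ne0$ whenever $\mu$ and $\lambda$ belong to different regimes.

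\medskip
By (i) the $c_\mu(t)$ are distinct, so $c_\mu$ is analytic and $e_\mu$ can be chosen analytic.

\begin{remark}\upshape
Assumption (H2) concerns only $\bar H_{22}$. If the $w_i$ do not depend on time, then (ii) implies (i), and (H2) holds for Lebesgue almost every $(w_1,\dots,w_m)$. In general, (i) and (iii) amount to finitely many open conditions in the uniform norm, and (ii) can be arranged by an arbitrarily small perturbation. Condition (iii) is automatic for $n=1$.

Some separation of the regimes is necessary. If no coefficient depends on the regime and $H_{24}=0$, then $Q$ drops out of the Riccati equations \eqref{ric} below.
\end{remark}

\section{Riccati Equation System at High Energy}

Assumptions (H1) and (H2) are in force from now on.

\subsection{Generalized Riccati equation system}

With all blocks evaluated at $(t,i)$, consider
\begin{equation}\label{ric}
\left\{\begin{aligned}
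-\dot K_i&=I_n+H_{12}K_i+K_iH_{21}+K_i(H_{22}+\rho w_i)K_i\\
&\quad+(H_{13}+K_iH_{23})(I_n-K_iH_{33})^{-1}K_i(H_{31}+H_{32}K_i)\\
&\quad+\sum_{j\ne i}q_{ij}\big[S_i^{\top}(I_n-K_jH_{44})^{-1}K_jS_i-K_i\\
&\hspace{3cm}-K_i(H_{24}+H_{42}-H_{44})K_i\big],\\
K_i(T)&=0,\qquad i=1,\dots,m,
\end{aligned}\right.
\end{equation}
where $S_i=I_n+(H_{42}-H_{44})K_i$. The unknowns $K_i$ are symmetric matrices.

\begin{lemma}\label{dec}
If $\rho\le0$ and \eqref{ric} has a solution on $[0,T]$, then $M(\rho)=K_1(0)$.
\end{lemma}

\begin{proof}
Put
\[
Z_i=(I_n-K_iH_{33})^{-1}K_i(H_{31}+H_{32}K_i),\qquad \Theta_{ij}=(I_n-K_jH_{44})^{-1}K_jS_i-K_i .
\]
Substitute $y_t=K_{\alpha_t}x_t$, $z_t=Z_{\alpha_{t-}}x_{t-}$ and $\theta^j_t=\Theta_{\alpha_{t-}j}x_{t-}$ in the forward equation of \eqref{sys}, and solve the resulting linear equation. Since
\begin{align*}
Z_i&=K_i(H_{31}+H_{32}K_i+H_{33}Z_i),\\
K_i+\Theta_{ij}&=K_j(I_n+H_{42}K_i+H_{44}\Theta_{ij}),
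\end{align*}
the Brownian part and the jumps of $y$ are those required by the backward equation. The drifts between jumps agree provided that
\begin{align*}
-\dot K_i&=I_n+H_{12}K_i+H_{13}Z_i+K_i[H_{21}+(H_{22}+\rho w_i)K_i+H_{23}Z_i]\\
&\quad+\sum_{j\ne i}q_{ij}[S_i^{\top}\Theta_{ij}-K_iH_{42}K_i],
\end{align*}
which is \eqref{ric}. So we have constructed the unique solution of \eqref{sys}, and $y_0=K_1(0)\bar x$.
\end{proof}

Set $\rho=-\kappa^2$, $\eps=1/\kappa$ and $K_i=\eps u_i$. Then \eqref{ric} becomes
\begin{equation}\label{scaled}
-\eps\dot u_i=\mathcal R_i(t,u,\eps),\qquad u_i(T)=0,
\end{equation}
where
\begin{equation}\label{R}
\begin{aligned}
\mathcal R_i(t,u,\eps)&=I_n-u_iw_i(t)u_i+\eps^2u_iH_{22}(t,i)u_i\\
&\quad+\eps f_i(t,u_i,\eps)+\eps\sum_{j\ne i}q_{ij}(t)g_i(t,u_i,u_j,\eps).
\end{aligned}
\end{equation}
We need only the following properties of $f_i$ and $g_i$. They are built from the blocks $H_{kl}(t,i)$ other than $H_{22}$. They are holomorphic for $t$ near $[0,T]$, for $u$ in any bounded set of complex symmetric matrices, and for small $\eps$. Their Taylor coefficients in $\eps$ are polynomials in the entries of $u$, and
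\begin{equation}\label{fg}
f_i(t,u,0)=H_{12}u+uH_{21}+H_{13}uH_{31},\qquad g_i(t,u,u',0)=u'-u .
\end{equation}

\subsection{Normal form}

Let $\mathcal I$ be the set of unordered pairs $d=\{\mu,\mu'\}$ of modes of the same regime, with $\mu=\mu'$ allowed. Put $\varpi_d(t)=c_\mu(t)+c_{\mu'}(t)$, and give $\mathbb C^{\mathcal I}$ the maximum norm. For $R\in\mathbb C^{\mathcal I}$ define the Cayley transform $\mathcal C(t,R)$ by
\[
\mathcal C_i(t,R)=w_i^{-1/4}(I_n-R_i)(I_n+R_i)^{-1}w_i^{-1/4},\qquad R_i=\sum_{\mu,\mu'\in\M_i}R_{\{\mu,\mu'\}}e_\mu e_{\mu'}^{\top}.
\]

\begin{lemma}\label{nf}
For every integer $J\ge0$ there are $\delta>0$, a convex complex neighbourhood $\mathcal N$ of $[0,T]$, and bounded holomorphic maps $\mathcal U$ and $W$ on $\mathcal N\times\{|Y|<\delta\}\times\{|\eps|<\delta\}$ with the following property. The substitution $u=\mathcal U(t,Y,\eps)$ carries solutions of
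\begin{equation}\label{normal}
\eps\dot Y_d=\varpi_d(t)Y_d+\eps^{J+2}W_d(t,Y,\eps),\qquad d\in\mathcal I,
\end{equation}
to solutions of $-\eps\dot u=\mathcal R(t,u,\eps)$. Moreover,
$\mathcal U(t,Y,0)=\mathcal C\big(t,(a_d(t)Y_d)_d\big)$,
where the functions $a_d$ do not vanish and $a_d(T)=1$.
\end{lemma}

\begin{proof}
For fixed $t$, the substitution $u=\mathcal C(t,R)$ turns the vector field $u_iw_iu_i-I_n$ into $w_i^{1/2}R_i+R_iw_i^{1/2}$. This follows from the identity
\[
(I_n+R_i)w_i^{1/2}(I_n+R_i)-(I_n-R_i)w_i^{1/2}(I_n-R_i)=2(w_i^{1/2}R_i+R_iw_i^{1/2}).
\]
The dependence of $\mathcal C$ on $t$ contributes terms of order $\eps$. Hence, near $R=0$, the equation has the form
\begin{equation}\label{stepp}
\eps\dot R_d=\varpi_d(t)R_d+\eps^pF_d(t,R,\eps)
\end{equation}
with $p=1$ and $F$ holomorphic.

Given \eqref{stepp} with some $p\ge1$, expand
\[
F_d(t,R,0)=b_d(t)R_d+\sum_{\mathbf k\ne\mathbf 1_d}F_{d,\mathbf k}(t)R^{\mathbf k},\qquad \mathbf k\in\mathbb N_0^{\mathcal I},
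\]
and put
\[
\phi_d(t,R)=\sum_{\mathbf k\ne\mathbf 1_d}\frac{F_{d,\mathbf k}(t)}{\langle\mathbf k,\varpi(t)\rangle-\varpi_d(t)}R^{\mathbf k}.
\]
The denominators are bounded away from zero on a complex neighbourhood of $[0,T]$. For large $|\mathbf k|$ this holds because all $\re\varpi_d$ have a positive lower bound, and for the finitely many other $\mathbf k$ it follows from (H2)(i). So $\phi$ is holomorphic. The substitution $R=R'+\eps^p\phi(t,R')$ gives
\[
\eps\dot R'_d=(\varpi_d+\eps^pb_d)R'_d+O(\eps^{p+1}).
\]
The further substitution $R'_d=\exp(-\eps^{p-1}\int_t^Tb_d)R''_d$ gives \eqref{stepp} with $p+1$ in place of $p$, on a smaller domain.

We do this for $p=1,\dots,J+1$. At $\eps=0$ all these substitutions are the identity, except for the exponential factor with $p=1$. That factor is $a_d$.
\end{proof}

\subsection{Expansion of the Weyl function}

Introduce a variable $\tau$ and a variable $\xi_\mu$ for each mode. Let $\mathcal A$ be the space of symmetric $n\times n$ matrices whose entries are polynomials in $\tau$, with coefficients holomorphic in $\xi$ near $0$. Put
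\[
D=\partial_\tau+\sum_{\mu\in\M}c_\mu(0)\,\xi_\mu\partial_{\xi_\mu},\qquad e^{-\kappa\ell}=(e^{-\kappa\ell_\mu})_{\mu\in\M}.
\]

\begin{theorem}\label{exp}
Under (H1) and (H2), for every integer $J\ge0$ there are $\sigma>0$, nonzero constants $A_\mu$ and elements $u_i^p\in\mathcal A$, $1\le i\le m$, $0\le p\le J$, with the following properties.

\noindent (a) With $\zeta_\mu=-A_\mu\xi_\mu^2$,
\begin{equation}\label{u0}
u_i^0=\sum_{\mu\in\M_i}\frac1{c_\mu(0)}\,\frac{1+\zeta_\mu}{1-\zeta_\mu}\,\Pi_\mu(0).
\end{equation}

\noindent (b) The sum $\hat u=\sum_{p=0}^J\eps^pu^p$ satisfies $-D\hat u_i=\mathcal R_i(\eps\tau,\hat u,\eps)$ modulo $\eps^{J+1}$.

\noindent (c) Uniformly in the half-plane $\re\kappa>\sigma$,
\begin{equation}\label{Mexp}
\kappa M(-\kappa^2)=\sum_{p=0}^J\kappa^{-p}\,u_1^p(0,e^{-\kappa\ell})+O(|\kappa|^{-J-1}).
\end{equation}
\end{theorem}

\begin{proof}
Take $\mathcal U$ and $\delta$ from Lemma \ref{nf}. Let $\varpi_*$ and $\varpi^*$ be the least and greatest values of the $\varpi_d$ on $[0,T]$. Fix $L>0$ with $2e^{1-\varpi_*L}<\delta/4$. We take $\sigma\ge L/T$ and increase it finitely many times below; note that $|\eps|<1/\sigma$. We solve \eqref{scaled} in complex time, along the segment from $T$ to $T_\eps=T-L\eps$ and then along the segment from $T_\eps$ to $0$. Put $\varphi_d(t)=\int_t^T\varpi_d$.

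\emph{Step 1: the first segment.} With $t=T-\eps s$, $0\le s\le L$, the equation is $\dd u/\dd s=\mathcal R(T-\eps s,u,\eps)$, which is regular in $\eps$. At $\eps=0$ its solution is $u_i=w_i(T)^{-1/2}\tanh(sw_i(T)^{1/2})$. At $s=L$ this equals $\mathcal C(T,R)$ with $R_d=\iota_de^{-L\varpi_d(T)}$, where $\iota_d=1$ if $d=\{\mu,\mu\}$ and $\iota_d=0$ otherwise.

So for small $\eps$ the solution exists on this segment and is holomorphic in $\eps$. By the implicit function theorem, $u(T_\eps)=\mathcal U(T_\eps,Y(T_\eps),\eps)$ with $Y(T_\eps)$ holomorphic in $\eps$. Since $\kappa\varphi_d(T_\eps)=\int_0^L\varpi_d(T-\eps s)\dd s$, we may write
\[
Y_d(T_\eps)=C_d(\eps)e^{-\kappa\varphi_d(T_\eps)},
\]
where $C_d$ is holomorphic near $0$, $C_d(0)=\iota_d$ and $|C_d|\le2$.

\emph{Step 2: the second segment.} For $t=\vartheta T_\eps$, $0\le\vartheta\le1$, Taylor's formula gives
\[
\kappa\varphi_d(t)=\kappa\varphi_d(\vartheta T)+\vartheta L\varpi_d(\vartheta T)+O(L^2|\eps|).
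\]
The number $\varphi_d(\vartheta T)$ is real, decreasing in $\vartheta$, and at least $\varpi_*(1-\vartheta)T$. Hence, for large $\sigma$ and for $t'=\vartheta'T_\eps$ with $\vartheta\le\vartheta'\le1$,
\[
\re\big(\kappa\varphi_d(t)\big)\ge\varpi_*L-1,\qquad \re\big(\kappa\varphi_d(t)-\kappa\varphi_d(t')\big)\ge-\varpi^*L-2 .
\]
As long as $|Y|\le\delta/2$, variation of constants in \eqref{normal} gives
\[
Y_d(t)=C_d(\eps)e^{-\kappa\varphi_d(t)}+\eps^{J+1}\int_{T_\eps}^te^{-\kappa\varphi_d(t)+\kappa\varphi_d(t')}W_d(t',Y(t'),\eps)\,\dd t' .
\]
The first term is smaller than $\delta/4$, and the second is $O(|\eps|^{J+1})$. So for large $\sigma$ the solution exists up to $t=0$. As $\varphi_d(0)=\ell_\mu+\ell_{\mu'}$ for $d=\{\mu,\mu'\}$, we obtain
\begin{equation}\label{end}
u(0)=\mathcal U\big(0,(C_d(\eps)\xi_\mu\xi_{\mu'})_d,\eps\big)+O(|\eps|^{J+1}),\qquad \xi=e^{-\kappa\ell}.
\end{equation}

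\emph{Step 3: identification.} The parametrized path and the equation depend holomorphically on $\kappa$, and therefore so does $u_1(0)$. For real $\kappa$ the path is the interval $[0,T]$, and Lemma \ref{dec} gives $u_1(0)=\kappa M(-\kappa^2)$. By the identity theorem this holds for all $\re\kappa>\sigma$.

\emph{Step 4: the coefficients.} For $d=\{\mu,\mu'\}$ put
\[
\hat Y_d=C_d(\eps)\,\xi_\mu\xi_{\mu'}\exp\int_0^\tau[\varpi_d(\eps s)-\varpi_d(0)]\dd s ,
\]
and let $u^p$ be the Taylor coefficients in $\eps$ of $\mathcal U(\eps\tau,\hat Y,\eps)$. They are polynomials in $\tau$, so $u_i^p\in\mathcal A$. Setting $\eps=0$ gives (a) with $A_\mu=a_{\{\mu,\mu\}}(0)$. By Lemma \ref{nf},
\[
-\Big(\eps\partial_t+\sum_d\varpi_d(t)Y_d\partial_{Y_d}\Big)\mathcal U=\mathcal R(t,\mathcal U,\eps)+O(\eps^{J+2}).
\]
Since $D\hat Y_d=\varpi_d(\eps\tau)\hat Y_d$, this gives (b). Finally, (c) is Taylor's formula in $\eps$ applied to \eqref{end}. It is uniform because $\xi$ is small when $\sigma$ is large.
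\end{proof}

\begin{remark}\upshape
On the real axis the exponentials in \eqref{Mexp} are smaller than the remainder. We shall use \eqref{Mexp} on a vertical line, where they do not decay.

When $m=n=1$, the first function $F(t,R,0)$ in \eqref{stepp} is a multiple of $1-R^2$, so $A_\mu=1$. The leading term of \eqref{Mexp} is then $c(0)^{-1}\tanh\kappa\ell$. Its poles lie at $\rho=(k-\frac12)^2\pi^2/\ell^2$, in agreement with the quadratic growth of eigenvalues in \cite{JW2021,JW2023,CHW2024}.
\end{remark}

\section{The Regimes and the Generator}

From now on $c_\mu$, $e_\mu$, $\Pi_\mu$, $w_i$ and $q_{ij}$ denote values at $t=0$, unless an argument is displayed. For $X\in\mathcal A$ we put $X_{\mu\mu'}=e_\mu^{\top}Xe_{\mu'}$.

A \emph{monomial} $\mm$ is a nonzero multiple of some $\xi^\nu$, and its \emph{frequency} is $|\mm|=\langle\nu,c\rangle$. We write $[X]_{\mm}$ for the coefficient of $\mm$ in $X$; it is a polynomial in $\tau$. The variables $\xi_\mu$ with $\mu\notin\M_i$ are called \emph{foreign} to regime $i$. On polynomials in $\tau$, and for $\omega\ne0$,
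\begin{equation}\label{res}
(\omega+\partial_\tau)^{-1}=\sum_{l\ge0}(-1)^l\omega^{-l-1}\partial_\tau^l .
\end{equation}

\subsection{The linearized equation}

Define
\[
\LL_iX=-DX+u_i^0w_iX+Xw_iu_i^0,\qquad \pi_{\mu\mu'}=(1-\zeta_\mu)(1-\zeta_{\mu'}).
\]
By \eqref{R} and \eqref{fg}, the terms of order $\eps$ in Theorem \ref{exp}(b) give
\begin{equation}\label{first}
\LL_iu_i^1=\sum_{j\ne i}q_{ij}(u_j^0-u_i^0)+f_i(0,u_i^0,0)-\tau u_i^0\dot w_i(0)u_i^0 .
\end{equation}

\begin{lemma}\label{lin}
Let $X,F\in\mathcal A$ satisfy $\LL_iX=F$.

\noindent (a) If $\mu,\mu'\in\M_i$ and the monomial $\mm$ is not proportional to $\xi_\mu\xi_{\mu'}$, then $\omega=|\mm|-c_\mu-c_{\mu'}\neq0$ and
\[
[\pi_{\mu\mu'}X_{\mu\mu'}]_{\mm}=-(\omega+\partial_\tau)^{-1}[\pi_{\mu\mu'}F_{\mu\mu'}]_{\mm}.
\]

\noindent (b) If a monomial occurs in $X$ and contains foreign variables, then its foreign factor is that of a monomial occurring in $F$.

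\noindent (c) If $F=0$ and $X|_{\tau=0}=0$, then $X=0$.
\end{lemma}

\begin{proof}
We have $c_\mu\frac{1+\zeta_\mu}{1-\zeta_\mu}=c_\mu-D\log(1-\zeta_\mu)$. Hence, by \eqref{u0},
\[
\pi_{\mu\mu'}(\LL_iX)_{\mu\mu'}=(c_\mu+c_{\mu'}-D)(\pi_{\mu\mu'}X_{\mu\mu'}).
\]
Together with (H2)(i) this gives (a). Statement (b) follows because $\pi_{\mu\mu'}$ contains no foreign variable. For (c), suppose that $\tau^lX_l(\xi)$ is the lowest nonzero term of $X$. Then $l\ge1$, and the coefficient of $\tau^{l-1}$ in $\LL_iX$ is $-lX_l\ne0$, a contradiction.
\end{proof}

The next lemma shows how a transition from $j$ to $k$ is seen from regime $1$. Fix regimes $j\ne1$ and $k\ne j$. Choose modes $\mu\in\M_j$, $\lambda\in\M_k$ and $s\in\M_1$, with $s=\lambda$ if $k=1$. Fix an integer $a$ with $(a-1)c_\mu>c_s$, and put
\[
\mm_b=\zeta_\mu^a\zeta_\lambda^b\quad(b=1,2,\dots),\qquad b_*=-c_\mu/c_\lambda .
\]
A sequence of polynomials in $\tau$, indexed by $b$, is called \emph{tame} if for all large $b$ it is given by one polynomial in $\tau$ whose coefficients are rational functions of $b$ without poles in $(-\infty,b_*]$.

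\begin{lemma}\label{pole}
Let $N\ge1$, and let $X_1,\dots,X_m\in\mathcal A$ satisfy
\[
\LL_lX_l=\tau^{N-1}\sum_{l'\ne l}\beta_{ll'}u^0_{l'}+\Phi_l\quad(l\ne1),\qquad \LL_1X_1=\sum_{l\ne1}q_{1l}X_l+\Psi .
\]
Assume that the $\beta_{ll'}$ are constants, that $\Phi_l$ contains no variable foreign to $l$, and that $[\Psi_{ss}]_{\mm_b}$ is tame. Then for large $b$ the numbers $[\pi_{ss}(X_1)_{ss}]_{\mm_b}\big|_{\tau=0}$ are the values of a rational function $\mathsf r(b)$, and
\begin{equation}\label{formula}
\begin{aligned}
&\lim_{b\to b_*}\big(2c_\lambda(b-b_*)\big)^N\mathsf r(b)\\
&\qquad=(-1)^{N-1}(N-1)!\,\frac{(a-1)\langle e_\mu,e_\lambda\rangle^2\langle e_\mu,e_s\rangle^2}{c_\lambda\big((a-1)c_\mu-c_s\big)}\,q_{1j}\,\beta_{jk}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
We may set all variables $\xi$ other than $\xi_\mu$ and $\xi_\lambda$ equal to zero. By Lemma \ref{lin}(b), $[X_l]_{\mm_b}=0$ for $l\notin\{1,j,k\}$.

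In the equation for $X_j$, the only term on the right containing $\zeta_\lambda^b$ is $2c_\lambda^{-1}\beta_{jk}\tau^{N-1}\zeta_\lambda^b\Pi_\lambda$. Apply Lemma \ref{lin}(a) and divide by $\pi_{\mu\mu}=(1-\zeta_\mu)^2$. This gives
\begin{equation}\label{three}
\begin{aligned}
{[(X_j)_{\mu\mu}]_{\mm_b}}=-\frac{2\beta_{jk}\langle e_\mu,e_\lambda\rangle^2}{c_\lambda}&\sum_{h=0}^2(-1)^h\binom2h(a-h+1)\\
&\times\big(2bc_\lambda+2(h-1)c_\mu+\partial_\tau\big)^{-1}\tau^{N-1}.
\end{aligned}
\end{equation}
The terms $h=0,1$ are tame. For $\mu'\in\M_j\setminus\{\mu\}$, the same computation for the entry $(\mu,\mu')$ involves only the denominators $2bc_\lambda\pm c_\mu-c_{\mu'}$. Their zeros lie to the right of $b_*$, so this entry is tame. The entries without the index $\mu$ do not contain $\mm_b$. If $k\ne1$, exchanging the roles of $(j,\mu,a)$ and $(k,\lambda,b)$ shows that $[X_k]_{\mm_b}$ is affine in $b$ for $b\ge2$, hence tame.

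Let $F=\LL_1X_1$. We have shown that $[F_{ss}]_{\mm_b}$ differs by a tame sequence from
\[
\mathsf p(b)=-\frac{2(a-1)}{c_\lambda}\langle e_\mu,e_\lambda\rangle^2\langle e_\mu,e_s\rangle^2q_{1j}\beta_{jk}\,\big(2c_\lambda(b-b_*)+\partial_\tau\big)^{-1}\tau^{N-1}.
\]
The same holds for $[\pi_{ss}F_{ss}]_{\mm_b}$. Indeed, if $k\ne1$, the factor $\pi_{ss}$ has no effect. If $k=1$, it adds $-2[F_{ss}]_{\mm_{b-1}}+[F_{ss}]_{\mm_{b-2}}$, which is tame because the shifts move all poles to the right.

Now apply Lemma \ref{lin}(a) to $X_1$, with $\omega=2ac_\mu+2bc_\lambda-2c_s$. At $b=b_*$ this number equals $2((a-1)c_\mu-c_s)\neq0$. By \eqref{res},
\[
\lim_{\omega'\to0}(\omega')^N(\omega'+\partial_\tau)^{-1}\tau^{N-1}=(-1)^{N-1}(N-1)!,
\]
and \eqref{formula} follows.
\end{proof}

By (H1)(i) and (H2)(iii), the factor multiplying $\beta_{jk}$ in \eqref{formula} is not zero.

\subsection{Uniqueness of the generator}

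We now compare two systems of the form \eqref{sys} in the same dimension $n$. Objects belonging to the second system carry a prime.

\begin{lemma}\label{modes}
Suppose that both systems satisfy (H1) and (H2), and that $\Sigma=\Sigma'$. Apply Theorem \ref{exp} to both with the same $J\ge1$. Then $m=m'$, and the modes can be matched so that $\ell_\mu=\ell'_\mu$. This matching respects the partition into regimes and fixes regime $1$. After the corresponding relabelling of the regimes,
\[
c_\mu=c'_\mu,\qquad \Pi_\mu=\Pi'_\mu,\qquad A_\mu=A'_\mu,\qquad q_{1j}=q'_{1j},
\]
and
\begin{equation}\label{data}
u_1^p(0,\xi)=u_1'^{\,p}(0,\xi),\qquad 0\le p\le J .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{weyl}, $M-M'$ is constant. By \eqref{Mexp}, both functions tend to zero as $\rho\to-\infty$. So $M=M'$.

On a vertical line far to the right, $\phi_p(\kappa)=u_1^p(0,e^{-\kappa\ell})$ is an absolutely convergent Dirichlet series with exponents $\langle\nu,\ell\rangle$, and so is $\phi'_p$ with exponents $\langle\nu,\ell'\rangle$. Suppose that $\phi_l=\phi'_l$ for all $l<p$. Then \eqref{Mexp} shows that $\phi_p-\phi'_p\to0$ as $\operatorname{Im}\kappa\to\infty$. The coefficients of such a series are mean values along the line, so they all vanish. Thus $\phi_p$ and $\phi'_p$ have the same exponents and coefficients for all $p\le J$. By (H2)(ii), different $\nu$ give different exponents within each system.

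By \eqref{u0}, the exponents occurring in $\phi_0$ generate the free commutative monoid with basis $\{2\ell_s:s\in\M_1\}$. The basis of such a monoid is its set of indecomposable elements. So the lengths of regime $1$ agree. The coefficient of $\xi_s^{2b}$ in $u_1^0$ is $2(-A_s)^bc_s^{-1}\Pi_s$ for $b\geq1$, and this determines $A_s$, $c_s$ and $\Pi_s$. We may then take $e_s=e'_s$.

By \eqref{first} and Lemma \ref{lin}(b), foreign variables occur in $u_1^1$ only with even exponents. For $j\ne1$, $\mu\in\M_j$, $s,\bar s\in\M_1$ and $b\geq1$, Lemma \ref{lin}(a) gives
\begin{equation}\label{pure}
[(u_1^1)_{s\bar s}]_{\xi_\mu^{2b}}=-\frac{2q_{1j}(-A_\mu)^b\,(\Pi_\mu)_{s\bar s}}{c_\mu(2bc_\mu-c_s-c_{\bar s})}\ne0 .
\end{equation}
Hence the exponents occurring in $\phi_1$, together with the $\ell_s$, generate the free commutative monoid with basis $\{\ell_s:s\in\M_1\}\cup\{2\ell_\mu:\mu\notin\M_1\}$. So all lengths agree, and $m=m'$. Matching the modes by their lengths, we obtain \eqref{data}.

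The ratio of consecutive terms of the sequence \eqref{pure} tends to $-A_\mu$. Dividing $(-A_\mu)^b$ by this sequence gives an affine function of $b$ with zero $(c_s+c_{\bar s})/(2c_\mu)$, which determines $c_\mu$. Then \eqref{pure} determines the matrix $q_{1j}\Pi_\mu$, whose trace is $q_{1j}$. Finally, by (H2)(iii), two distinct modes $\mu$ and $\lambda$ belong to the same regime if and only if $\Pi_\mu\Pi_\lambda=0$. So the two partitions agree.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thmA}
Consider two systems of the form \eqref{sys} which satisfy (H1) and (H2). Their horizons, numbers of regimes and coefficients may all be different. If $\Sigma=\Sigma'$, then $m=m'$ and, after a permutation of the regimes $2,\dots,m$,
\[
Q(0)=Q'(0),\qquad \bar H_{22}(0,i)=\bar H'_{22}(0,i),\quad i=1,\dots,m .
\]
In particular, if both chains are homogeneous, they have the same generator.
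\end{theorem}

\begin{proof}
Take $J=2$. By Lemma \ref{modes}, it remains to recover $q_{jk}$ for $j\ne1$ and $k\ne j$. The terms of order $\eps^2$ in Theorem \ref{exp}(b) give
\[
\LL_1u_1^2=\sum_{l\ne1}q_{1l}u_l^1+\Psi,\qquad \Psi=-u_1^1w_1u_1^1+\Psi_1+\Psi_2 .
\]
Here $\Psi_1$ is linear in $u_1^1$, with coefficients polynomial in $(\tau,u_1^0)$. The term $\Psi_2$ is a sum over $l$ of polynomials in $(\tau,u_1^0,u_l^0)$.

We claim that $[\Psi_{ss}]_{\mm_b}$ is tame. Granting this, \eqref{first} allows us to apply Lemma \ref{pole} with $N=1$, $X_1=u_1^2$, $X_l=u_l^1$ for $l\neq1$, and $\beta_{ll'}=q_{ll'}$. By Lemma \ref{modes}, the function $\mathsf r$ and the nonzero factor in \eqref{formula} are the same for the two systems. Hence $q_{jk}=q'_{jk}$.

To prove the claim, set all variables $\xi$ other than $\xi_\mu$ and $\xi_\lambda$ equal to zero.

Suppose first that $k\ne1$. Then $u_1^0$ is constant, and no monomial of $u_1^1$ contains both variables. So $\Psi_1$ and $\Psi_2$ do not contain $\mm_b$. By \eqref{pure}, the coefficient of $\mm_b$ in $u_1^1w_1u_1^1$ is a rational function of $b$ whose poles are positive. This proves the claim in this case.

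Suppose now that $k=1$, so that $s=\lambda$. Let $\mathcal O=\mathbb C[\tau,\zeta_\lambda,(1-\zeta_\lambda)^{-1}]$. For large $b$, the coefficient of $\zeta_\lambda^b$ in an element of $\mathcal O$ is a polynomial in $(\tau,b)$. It therefore suffices to show that the coefficient of $\zeta_\mu^a$ in $\Psi_{\lambda\lambda}$ belongs to $\mathcal O$. This is clear for $\Psi_2$.

Write $u_1^1=\sum_{h\ge0}U_h\zeta_\mu^h$. For $h\ge1$, the coefficient of $\zeta_\mu^h$ on the right of \eqref{first} is a constant matrix. By Lemma \ref{lin}(a), all entries of $U_h$ then belong to $\mathcal O$. This deals with $\Psi_1$.

For $h=0$ and $\bar s\in\M_1$, take the $(\lambda,\bar s)$ entry of the corresponding part of the right-hand side of \eqref{first}. Its product with $\pi_{\lambda\bar s}$ is a polynomial in $(\tau,\zeta_\lambda)$, because $u_1^0$ is diagonal in the basis $(e_{\bar s})$ and $f_1(0,\cdot,0)$ is linear. The exceptional monomial $\xi_\lambda\xi_{\bar s}$ of Lemma \ref{lin}(a) is either zero or proportional to $\zeta_\lambda$. So $(U_0)_{\lambda\bar s}\in\mathcal O$. Since
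\[
(u_1^1w_1u_1^1)_{\lambda\lambda}=\sum_{\bar s\in\M_1}c_{\bar s}^2\,\big((u_1^1)_{\lambda\bar s}\big)^2,
\]
the claim follows.
\end{proof}

\begin{remark}\upshape
Condition (H2)(iii) cannot be omitted from Theorem \ref{thmA}. Take $n=2$, $m=3$, all transition rates equal to $1$, $H_{22}=H_{33}=H_{44}=-I_2$, and the off-diagonal blocks zero. Let the $w_i$ be constant and diagonal, with the six numbers $c_\mu$ rationally independent. The system splits into two scalar systems. Exchanging the second diagonal entries of $w_2$ and $w_3$ only relabels the regimes of the second scalar system. It therefore preserves $\Sigma$, but it changes the set $\{w_2,w_3\}$.
\end{remark}

\section{Time-dependent Case}

We recover the Taylor coefficients at $t=0$ one after another. The following lemma provides the inductive step.

\begin{lemma}\label{inj}
Let $N\ge1$. Let $\beta_{ij}$, $i\neq j$, be constants, let $E_1$ be a constant symmetric matrix, and let $E_j(\tau)$, $j\ne1$, be symmetric matrix polynomials. Suppose that $X_1,\dots,X_m\in\mathcal A$ satisfy
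\begin{align}
\LL_jX_j&=u_j^0E_j(\tau)u_j^0+\tau^{N-1}\sum_{k\ne j}\beta_{jk}(u_k^0-u_j^0),\qquad j\ne1,\label{hid}\\
\LL_1X_1&=\sum_{j\ne1}q_{1j}X_j+\tau^N\sum_{j\ne1}\beta_{1j}(u_j^0-u_1^0)+\tau^{N-1}u_1^0E_1u_1^0 .\label{obs}
\end{align}
If $X_1|_{\tau=0}=0$, then all $\beta_{ij}$, $E_i$ and $X_i$ vanish.
\end{lemma}

\begin{proof}
For a polynomial $P(\tau)$ put $\widehat P(\omega)=(\omega+\partial_\tau)^{-1}P\,|_{\tau=0}$. By \eqref{res}, this is a rational function of $\omega$, and it vanishes identically only if $P=0$.

\emph{Step 1: $\beta_{jk}=0$ for $j\ne1$.} No monomial in the last two terms of \eqref{obs} contains variables of two different regimes. So Lemma \ref{pole} applies, with $\mathsf r=0$. Formula \eqref{formula} gives $\beta_{jk}=0$.

\emph{Step 2: for $j\neq 1$, the matrix $G_j=q_{1j}X_j+\beta_{1j}\tau^Nu_j^0$ does not depend on $\xi$.} By Step 1, for $\mu,\lambda\in\M_j$ we have
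\[
\pi_{\mu\lambda}(\LL_jX_j)_{\mu\lambda}=\frac{(1+\zeta_\mu)(1+\zeta_\lambda)}{c_\mu c_\lambda}\,(E_j)_{\mu\lambda}.
\]
By Lemma \ref{lin}(a), $\pi_{\mu\lambda}(X_j)_{\mu\lambda}$ is a combination of $1$, $\zeta_\mu$, $\zeta_\lambda$, $\zeta_\mu\zeta_\lambda$ and $\xi_\mu\xi_\lambda$, with coefficients polynomial in $\tau$. Hence $G_j$ contains only variables of regime $j$. Moreover, for each $\mu\in\M_j$, the matrix $(1-\zeta_\mu)^2G_j$ is a polynomial of degree at most $4$ in $\xi_\mu$.

Let $\mm$ be a monomial in the variables of regime $j$ which is divisible by $\xi_\mu$. For $h\ge0$, the coefficient of $\mm\zeta_\mu^{h+2}$ in $(1-\zeta_\mu)^2G_j$ is zero. So the sequence $[G_j]_{\mm\zeta_\mu^h}$ has vanishing second differences. Fix $s,\bar s\in\M_1$ and write
\[
[(G_j)_{s\bar s}]_{\mm\zeta_\mu^h}=hP_1(\tau)+P_0(\tau),\qquad h=0,1,2,\dots
\]
By \eqref{obs}, this polynomial is the coefficient of both $\mm\zeta_\mu^h$ and $\mm\zeta_\mu^h\zeta_s\zeta_{\bar s}$ in $\pi_{s\bar s}(\LL_1X_1)_{s\bar s}$. Since $X_1|_{\tau=0}=0$, Lemma \ref{lin}(a) gives
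\[
(h\widehat P_1+\widehat P_0)\big(|\mm|+2hc_\mu\pm(c_s+c_{\bar s})\big)=0,\qquad h=0,1,2,\dots
\]
A rational function with infinitely many zeros vanishes identically. Hence, for both signs,
\[
\frac{\omega-|\mm|\mp(c_s+c_{\bar s})}{2c_\mu}\,\widehat P_1(\omega)+\widehat P_0(\omega)\equiv0 .
\]
Subtracting the two identities gives $P_1=0$, and then $P_0=0$. So $[G_j]_{\mm}=0$ for every nonconstant monomial $\mm$.

\emph{Step 3: $X_j$, $E_j$ and $\beta_{1j}$ vanish for $j\ne1$.} By Step 2, $X_j=\chi(\tau)u_j^0+Y(\tau)$, where $\chi=-\beta_{1j}\tau^N/q_{1j}$ and $Y$ is a matrix polynomial. Since $-Du_j^0=I_n-u_j^0w_ju_j^0$, equation \eqref{hid} becomes
\[
(\chi I_n-\partial_\tau Y)+\big(u_j^0w_jY+Yw_ju_j^0-(\partial_\tau\chi)u_j^0\big)+u_j^0(\chi w_j-E_j)u_j^0=0 .
\]
As $\xi$ varies, $u_j^0$ covers an open set of the matrices which are diagonal in the basis $(e_\mu)_{\mu\in\M_j}$. The three terms are homogeneous in $u_j^0$ of degrees $0$, $1$ and $2$. So each of them vanishes for every such diagonal matrix. Substituting $w_j^{-1}$ in the second and $I_n$ in the third, we obtain
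\[
\partial_\tau Y=\chi I_n,\qquad 2Y=(\partial_\tau\chi)w_j^{-1},\qquad E_j=\chi w_j .
\]
Thus $2\chi I_n=(\partial_\tau^2\chi)w_j^{-1}$, and comparison of degrees gives $\chi=0$. Hence $\beta_{1j}$, $Y$, $E_j$ and $X_j$ vanish.

\emph{Step 4: $E_1$ and $X_1$ vanish.} Equation \eqref{obs} now reads $\LL_1X_1=\tau^{N-1}u_1^0E_1u_1^0$. Lemma \ref{lin}(a) with $\mm=1$, evaluated at $\tau=0$, gives
\[
(E_1)_{s\bar s}\,\widehat{\tau^{N-1}}(-c_s-c_{\bar s})=0 .
\]
The second factor is not zero, so $E_1=0$. Lemma \ref{lin}(c) then gives $X_1=0$.
\end{proof}

We come to the second main result.

\begin{theorem}\label{thmB}
Consider two systems of the form \eqref{sys} on the same interval $[0,T]$ which satisfy (H1) and (H2). Assume that the blocks other than $H_{22}$ and $\bar H_{22}$ do not depend on the regime and are the same for both systems. Assume also that $\bar H_{22}(\cdot,1)=\bar H'_{22}(\cdot,1)$. If $\Sigma=\Sigma'$, then $m=m'$ and, after a permutation of the regimes $2,\dots,m$,
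\[
Q(t)=Q'(t),\qquad H_{22}(t,i)=H'_{22}(t,i),\qquad \bar H_{22}(t,i)=\bar H'_{22}(t,i)
\]
for all $t\in[0,T]$ and $i=1,\dots,m$.
\end{theorem}

\begin{proof}
Fix $J\ge2$, apply Theorem \ref{exp} to both systems, and label the regimes as in Lemma \ref{modes}. This labelling is determined by the lengths, so it does not depend on $J$. The two systems have the same $D$, $u^0$ and $\LL_i$. By assumption they also have the same $f_i$ and $g_i$.

Write $\phi^{[p]}$ for the coefficient of $t^p$ in the Taylor series of a function $\phi$ at $0$, with $\phi^{[p]}=0$ for $p<0$. We call
\[
w_i^{[p]},\qquad (q_{ik}^{[p-1]})_{k\ne i},\qquad H_{22}^{[p-2]}(\cdot,i)
\]
the \emph{data of level $p$} of regime $i$. By \eqref{R}, they first enter $\mathcal R_i(\eps\tau,\hat u,\eps)$ at order $\eps^p$. We prove the following statement by induction, for $1\le N\le J$.

\medskip
\noindent$(S_N)$\quad For $j\ne1$, the data of level $p$ and the functions $u_j^p$ agree for $p\le N-1$. For regime $1$, the data of level $p$ and the functions $u_1^p$ agree for $p\le N$.
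\medskip

For $N=1$, the data agree by Lemma \ref{modes} and by the assumption on $\bar H_{22}(\cdot,1)$. Then \eqref{first} gives $\LL_1(u_1^1-u_1'^{\,1})=0$. By \eqref{data} and Lemma \ref{lin}(c), $u_1^1=u_1'^{\,1}$. So $(S_1)$ holds.

Assume $(S_N)$ with $N<J$. Let $\Delta$ denote the difference between corresponding objects of the two systems. For $j\ne1$ and $k\ne j$, put
\[
X_j=\Delta u_j^N,\qquad \beta_{jk}=\Delta q_{jk}^{[N-1]},\qquad E_j(\tau)=-\tau^N\Delta w_j^{[N]}+\tau^{N-2}\Delta H_{22}^{[N-2]}(\cdot,j),
\]
where the last term is absent if $N=1$. Put also
\[
X_1=\Delta u_1^{N+1},\qquad \beta_{1j}=\Delta q_{1j}^{[N]},\qquad E_1=\Delta H_{22}^{[N-1]}(\cdot,1).
\]

Subtract the equations of Theorem \ref{exp}(b) for the two systems. For $j\ne1$ we take the coefficient of $\eps^N$. The terms of \eqref{R} which carry a factor $\eps$ then involve only $u^p$ with $p\le N-1$, and these agree. What remains is \eqref{hid}.

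For regime $1$ we take the coefficient of $\eps^{N+1}$. The functions $u_1^p$ agree for $p\le N$, and $\Delta w_1(\cdot)=0$. By \eqref{fg}, the difference $X_j$ enters only through the term $q_{1j}X_j$. What remains is \eqref{obs}.

By \eqref{data}, $X_1|_{\tau=0}=0$. Lemma \ref{inj} now shows that all $X_i$, $\beta_{ij}$ and $E_i$ vanish. This is $(S_{N+1})$.

Since $J$ is arbitrary, the Taylor series of $q_{ij}(\cdot)$, $H_{22}(\cdot,i)$ and $w_i(\cdot)$ at $0$ are the same for the two systems. Analyticity completes the proof.
\end{proof}

\begin{remark}\upshape
By the identity theorem and Stieltjes inversion, the hypothesis $\Sigma=\Sigma'$ in Theorems \ref{thmA} and \ref{thmB} may be replaced by $M(\rho)=M'(\rho)$ on any interval of negative $\rho$. There \eqref{sys} is monotone and well-posed. So it is enough to know the map $x_0\mapsto y_0$, in one initial regime, for an arbitrarily short range of the parameter.
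\end{remark}

\begin{remark}\upshape
A normalization such as $\bar H_{22}(\cdot,1)=\bar H'_{22}(\cdot,1)$ is already needed when $m=n=1$, because of the Liouville transformation. Both theorems are uniqueness statements within the class defined by (H1) and (H2), and they use the whole spectral measure, not only its atoms. We do not know whether Theorem \ref{thmB} holds for coefficients which are merely smooth, and we prove no stability estimate.
\end{remark}

\end{document}
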